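# Tracking with Bandit Feedback between Stochastic and Adversarial Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastically Extended Adversarial (SEA) model measures an environment by its noise $\sigma_t$ and its drift $\Sigma_t$. With gradient feedback, Chen et al. (2023) showed that a sum of the form $V_T=\sum_t(\sigma_t^2+\Sigma_t^2)$ replaces the horizon $T$ in the regret, even against moving comparators. We determine what replaces $T$ when the learner sees only its own loss value. The answer is the first-order sum $B_T=\sum_t(\sigma_t+\Sigma_t)$.

For an oblivious nature, we give a polynomial-time algorithm with expected regret $\widetilde O(d^{7/4}\sqrt{(S+1)B_T}+d^4(S+1))$ against every comparator sequence with $S$ switches. It knows neither $S$ nor $B_T$, needs no smoothness, and requires convexity only of the expected losses. We also prove an $\Omega(\sqrt{SB_T})$ lower bound, which already holds for one switch and linear losses in the plane. Consequently, for $1\le S\lesssim V_T\le T$, the minimax switching regret is $S^{1/2}(TV_T)^{1/4}$ up to factors polynomial in $d$ and $\log T$, and the full-information rate $\sqrt{SV_T}$ is unattainable.

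## 1 Introduction

Online convex optimization (OCO) has classical theories for i.i.d. losses and for arbitrary losses. Many applications fall between them: the data are somewhat noisy, their distribution drifts, and the best decision occasionally changes. With gradient feedback, one algorithm can adapt to all three effects. In pricing or system tuning, however, the learner often observes only the cost of its own decision. We ask how much of this adaptivity survives.

### 1.1 The SEA Model with Bandit Feedback

We use the model of Sachs et al. (2022). In round $t\in[T]$, the learner picks $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$, and nature draws a loss $f_t$ from a distribution $\mathfrak D_t$ with mean $F_t$. The learner observes only $f_t(x_t)$. For comparators $u_1,\dots,u_T\in\mathcal X$ fixed in advance, let
$$
\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad S=\sum_{t=2}^T\mathbf 1\{u_t\ne u_{t-1}\}.
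$$

Since the feedback consists of values, we measure noise and drift in values:
$$
\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_{f\sim\mathfrak D_t}\big(f(x)-F_t(x)\big)^2,\qquad \Sigma_t=\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)|,
$$
with $\Sigma_1=0$. The two cumulative quantities are
$$
V_T=\mathbb E\sum_{t=1}^T(\sigma_t^2+\Sigma_t^2),\qquad B_T=\mathbb E\sum_{t=1}^T(\sigma_t+\Sigma_t)\le\sqrt{2TV_T}.
$$

Let $V_T^\nabla$ be the usual SEA quantity, defined in the same way from gradients. If $f_t(0)=0$ and $\mathcal X\ni0$ has diameter at most one, then integrating along segments gives $V_T\le V_T^\nabla$.

### 1.2 Existing Results

For smooth convex expected losses and gradient feedback, Sachs et al. (2022) obtain static regret $O(\sqrt{V_T^\nabla})$. Chen et al. (2023) prove the dynamic regret bound $\widetilde O(P_T+\sqrt{(1+P_T)V_T^\nabla})$, where $P_T=\sum_t\|u_t-u_{t-1}\|$. Their algorithm knows neither quantity.

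For finitely many arms, bandit feedback destroys this adaptivity. Tracking costs $\Omega(\sqrt{ST})$ even when the losses are noiseless and piecewise constant (Wei et al., 2016). For convex domains, Liu et al. (2025) obtain $\widetilde O(d^{5/2}\sqrt{ST})$ with known $S$, by a method that does not run in polynomial time. Their bound does not improve in benign environments.

### 1.3 Our Contributions

We show that convex bandits lie strictly between these two cases.

- **Upper bound (Theorem 1).** One polynomial-time algorithm has regret $\widetilde O(d^{7/4}\sqrt{(S+1)B_T}+d^4(S+1))$ for all $S$ and $B_T$ simultaneously. The horizon enters only through logarithms.
- **Lower bound (Theorem 2).** Noise of level $\sigma$ forces regret $\Omega(\sqrt{S\sigma T})$, whereas gradient feedback permits $\widetilde O(\sigma\sqrt{ST}+S)$. For one switch and $\sigma=T^{-1/2}$, the two rates are $T^{1/4}$ and $\widetilde O(1)$.
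- **Minimax rates (Corollary 1).** The two bounds match, up to factors polynomial in $d$ and $\log T$, under a budget on either $B_T$ or $V_T$.

| Feedback | Regret with $S\ge1$ switches | Reference |
|---|---|---|
| Gradient | $\sqrt{SV_T^\nabla}+S$ | Chen et al. (2023) |
| One value, convex domain | $\sqrt{SB_T}+S$ | This paper |
| One value, finitely many arms | $\sqrt{ST}$, even if $B_T=O(S)$ | Wei et al. (2016) |

*Table 1: Dimension and logarithmic factors are omitted.*

**Main idea.** A bandit algorithm that tracks must keep checking decisions that have looked bad. Playing them with probability $\rho$ costs $\rho T$, however benign the environment is. We check a candidate of weight $\pi$ with probability about $\pi+\rho$, but move only a fraction $\theta\approx\pi/(\pi+\rho)$ of the way toward it.

The expected displacement remains proportional to $\pi$, so there is no cost of forced exploration. Convexity makes the observed difference quotient optimistic for the candidate. A fluctuation of size $b$ spoils this quotient only when $\theta\lesssim b$, that is, when $\pi\lesssim\rho b$. Compensating such candidates costs about $\rho b$, which explains the first power in $B_T$.

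**Organization.** Section 2 reviews related work. Section 3 presents the algorithm, the theorems and their analysis. Section 4 treats path length, Section 5 gives implications, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Variation Bounds

Gradient-variation regret originates with Chiang et al. (2012). Recent SEA results with gradient feedback cover interval regret (Xie et al., 2026) and unbounded domains (Zhao et al., 2026).

Chiang et al. (2013) and Yu et al. (2026) treat two-point feedback, and the latter also treat one-point linear losses on boxes. Bubeck et al. (2019) prove first-order variation bounds for multi-armed and linear bandits. Zhang (2026a) proves a second-order bound for multi-armed bandits. These one-point results concern a fixed comparator. Our device of replaying the better of two points is a relative of the recency bias of Bubeck et al. (2019).

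### 2.2 Bandit Convex Optimization

Bubeck et al. (2017) first achieved $\mathrm{poly}(d)\sqrt T$ static regret in polynomial time. Bakhtiari et al. (2026) achieve $\widetilde O(d^{3/2}\sqrt T)$.

Our base learner is a variant of the Newton methods of Lattimore and György (2023) and Fokkema et al. (2024). Its Gaussian estimators, optimistic surrogate and use of restarts come from that line of work. We need a guarantee that adapts to the size of the feedback and tolerates bias, so we prove one in full. Constraints are handled by a distance penalty, as in Cutkosky and Orabona (2018).

### 2.3 Tracking with Bandit Feedback

We use fixed share (Herbster and Warmuth, 1998), the Prod update (Cesa-Bianchi et al., 2007) and dyadic intervals (Daniely et al., 2015). Rewarding base learners for poor feedback is a standard idea in corralling (Agarwal et al., 2017; Luo et al., 2022).

Random replays are used to handle an unknown $S$ in stochastic problems (Auer et al., 2019; Wei and Luo, 2021). To our recollection, a recent preprint on oblivious multi-armed bandits (Zhang, 2026b) runs dyadic subroutines at random rates beside a main learner, and doubles the main rate when they profit. Our scouts follow that idea, but we use no result from it.

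Our lower bound refines the hidden-window argument of Garivier and Moulines (2011) and Wei et al. (2016).

## 3 Switching Regret in the Bandit SEA Model

### 3.1 Assumptions

**Assumption 1 (boundedness).** The set $\mathcal X\ni0$ is compact and convex, with diameter at most one. Each $f_t$ is $1$-Lipschitz on $\mathcal X$ and satisfies $|f_t|\le1/2$.

**Assumption 2 (convex means).** Each $F_t$ is convex.

**Assumption 3 (oblivious nature).** The process $(\mathfrak D_t,f_t)_t$ is independent of the learner's coins. The distribution $\mathfrak D_t$ may depend on earlier losses.

Other scales reduce to Assumption 1 by normalization. We write $\Pi$ for Euclidean projection onto $\mathcal X$ and $\operatorname{dist}(z)=\|z-\Pi z\|$.

Let $T\ge3$ and $L=C_0\ln(2dT)$, where $C_0$ is a sufficiently large universal constant. The letter $C$ denotes universal constants that do not depend on $C_0$. Set
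$$
K=\lfloor\log_2T\rfloor+1,\quad R=dL^4,\quad \Gamma=dL^7,\quad \ell=\sqrt{\Gamma L},\quad \gamma_0=\frac1{2L\ell^2},\quad A=4\Gamma d\ell^2 .
$$

### 3.2 Algorithm

**The base learner.** It proposes a Gaussian point. It then receives a value $v$ and a charge $q$, which accounts for both the variance and the bias of $v$.

> **Algorithm 1 (base learner).** Initially, and at each reset, set $\mu=0$, $M=M_1:=(R^2/L)I$ and $\widehat Q(u)=\frac12\|u\|_{M_1}^2$. In each step:
>
> 1. Draw $Z\sim\mathcal N(\mu,M^{-1})$ and receive $(v,q)$.
> 2. Set $\widehat{\mathbf g}=vM(Z-\mu)$ and $\widehat H=v\big(M(Z-\mu)(Z-\mu)^\top M-M\big)$.
> 3. Add $\frac1{2R}(u-\mu)^\top\widehat H(u-\mu)$ to the quadratic $\widehat Q(u)$. Then set $M\leftarrow M+\widehat H/R$, and then $\mu\leftarrow\mu-LM^{-1}\widehat{\mathbf g}$.
> 4. Reset if (i) the charges since the last reset of type (i) sum to at least $d$; or (ii) $\widehat Q(\mu)\ge R^2$; or (iii) $\|\mu\|>L/2$ or $M\not\succeq M_1/2$. The last condition is checked before inverting $M$.

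**Agents and blocks.** Group the rounds into blocks of three, and play arbitrarily in any leftover rounds. An *agent* is a copy of Algorithm 1 with a weight $\pi\in(0,1]$ and a rate $\rho\in(0,\gamma_0]$. Its derived parameters are
$$
\eta=\frac{\rho}{\ell^2},\qquad r=\frac\pi8+\rho,\qquad \theta=\frac{\pi}{\pi+44\rho}.
$$

There are $K$ agents called *trackers*, whose weights sum to one. There are also at most $K$ agents called *scouts*, each of weight at most $1/K$. The trackers do the learning, and the scouts detect when the trackers' rate is too small.

Write $f^1,f^2,f^3$ for the losses of a block, and let $\omega(x)=\max_{j,j'}|f^j(x)-f^{j'}(x)|$.

> **Algorithm 2 (one block).** The center is $\bar x=\Pi\big(\sum_{\text{trackers}}\pi\mu\big)$. Each agent draws $Z$ and sets
> $$X=\Pi Z,\qquad D=\min\{\operatorname{dist}(Z),L\},\qquad z=\bar x+\theta(X-\bar x).$$
> Independently of these draws, choose one mode. Every agent has its own test, duel and audit.
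>
> - *Test* (probability $r$). Draw a uniform ordered pair $(j,j')$ of distinct positions. Play $z$ at position $j$ and $\bar x$ elsewhere. Let $a$ be $\eta\big(f^j(z)-f^{j'}(\bar x)\big)/(r\theta)$, clipped to $[-1/\ell,1/\ell]$.
> - *Duel* (probability $\rho$). Play $z$, then $\bar x$. In the third round play $z$ if $f^1(z)<f^2(\bar x)$, and $\bar x$ otherwise.
> - *Audit* (probability $\rho$). Play $z$ three times and add $\omega(z)$ to a shared counter.
> - *Rest* (remaining probability). Play $\bar x$ three times and add $2\ell\,\omega(\bar x)\sum_{\text{agents}}\rho$ to the counter.
>
> Every untested agent sets $a=0$. Each agent passes $v=a+\rho D$ and $q=4a^2+\eta D$ to its base learner, and computes
> $$m=v-2\Gamma q,\qquad W=\pi m/\eta .$$
> The weights are updated by
> $$\text{trackers: }\ \pi_i\leftarrow\Big(1-\frac1T\Big)\frac{\pi_i(1-m_i)}{1-\sum_j\pi_jm_j}+\frac1{KT},\qquad \text{scouts: }\ \pi\leftarrow\min\Big\{\frac1K,\ \pi(1-m)\Big\}.$$

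The mode is selected by one uniform number in $[0,1]$. The trackers' modes occupy a subset of $[0,1/4]$ that depends only on the trackers, and the scouts' modes occupy a subset of $(1/4,1/2]$. This is possible because $1/8+3K\gamma_0\le1/4$. In particular, scouts do not affect the trackers' updates. Each counter increment is at most one.

**Tuning.** A dyadic interval of level $i\in\{0,\dots,K-1\}$ is a set of blocks of the form $(n2^i,(n+1)2^i]$. Each dyadic interval $I$ has an independent uniform variable $\Upsilon_I\in(0,1]$.

> **Algorithm 3 (full algorithm).** Run epochs $e=0,1,\dots$ with guesses $\widehat B=4^eA/\gamma_0^2$. An epoch consists of phases, the first of which has $\gamma=2^{-e}\gamma_0$. A phase has budget $\beta=\gamma\widehat B$ and proceeds as follows.
>
> 1. Discard all agents and zero the counter. Create one tracker for each level, with weight $1/K$ and rate $\gamma$.
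> 2. Whenever a dyadic interval $I$ begins, replace the base learner of that level's tracker by a fresh one, keeping the weight. Also create a scout that lives on $I$, with weight $1/(KT)$ and rate $\min\{\gamma_0,\gamma/\Upsilon_I\}$.
> 3. Run Algorithm 2 in each block. Let $W^{\mathrm t}$ and $W^{\mathrm s}$ be the sums of $W$ over trackers and over scouts since the phase began.
> 4. If the counter reaches $\beta$, begin the next epoch. Otherwise, if $\gamma<\gamma_0$ and $\max\{W^{\mathrm t},-W^{\mathrm s}\}\ge L\beta$, the phase *ends in profit*: double $\gamma$ and begin a new phase.

A round takes $O(d^3\log T)$ arithmetic operations and $O(\log T)$ projections.

### 3.3 Upper Bound

**Theorem 1.** *Under Assumptions 1–3, for every comparator sequence with $S$ switches, Algorithm 3 satisfies*
$$
\mathbb E[\mathbf{Reg}_T]\le CL^{14}d^{7/4}\sqrt{(S+1)B_T}+CL^{29}d^4(S+1).
$$

**Remark 1.** The number $S$ restricts only the comparator. Nature may change its distribution in every round, and the individual losses may be non-convex.

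### 3.4 Lower Bound

**Theorem 2.** *Let $S\ge1$ and $\sigma\in(0,1]$ satisfy $\sigma T\ge25S$, and let $\mathcal X=\{x\in\mathbb R_+^2:x_1+x_2\le1/2\}$. For every algorithm there is an environment satisfying Assumptions 1–3, with linear losses and*
$$
B_T\le\sigma T+2S,\qquad V_T\le\sigma^2T+2S,\qquad V_T^\nabla\le\sigma^2T+2S+1,
$$
*and a comparator sequence with $S$ switches, such that $\mathbb E[\mathbf{Reg}_T]\ge\sqrt{S\sigma T}/640$.*

**Corollary 1.** *Let $d\ge2$ and $S\ge1$. Up to factors polynomial in $d$ and $\log T$, the minimax switching regret over worst-case domains is*

- *$\sqrt{SB}$ under the constraint $B_T\le B$, for $27S\le B\le T$;*
- *$S^{1/2}(TV)^{1/4}$ under the constraint $V_T\le V$, for $27S\le V\le T$.*

*Proof.* For the upper bounds, use Theorem 1 and $B_T\le\sqrt{2TV_T}$. For the lower bounds, apply Theorem 2 with $\sigma=(B-2S)/T$ or $\sigma^2=(V-2S)/T$. ∎

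**Remark 2.** The hard losses are linear, so smoothness cannot restore the full-information rate. We do not claim that the exponent $7/4$ is optimal, or that Theorem 1 is optimal when $S=0$.

### 3.5 Analysis

#### 3.5.1 Proof of Theorem 1

Let $\mathbb E_k$ denote conditional expectation at the start of block $k$, after the agents have been created and before they draw their points. Let $\bar F_k=\mathbb E_k[(f^1+f^2+f^3)/3]$. This function is convex and, by Assumption 3, depends only on nature's past. Extend it to a convex $1$-Lipschitz function on $\mathbb R^d$.

Each agent has a *contracted loss*
$$
g(y)=\frac{\bar F_k(\bar x+\theta(y-\bar x))-\bar F_k(\bar x)}{\theta}\le\bar F_k(y)-\bar F_k(\bar x), \tag{1}
$$
which is convex and $1$-Lipschitz. It also has three predictable quantities:
$$
G=\pi\,\mathbb E_k[g(X)+D],\qquad N=\frac{16\Gamma\pi}{\eta}\mathbb E_k[a^2],\qquad E=\rho\,\mathbb E_k[\omega(z)+\ell\omega(\bar x)].
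$$
These are its weighted loss, the cost of its bonus, and the cost of fluctuations. We use three lemmas.

**Lemma 1 (base learner).** *Run Algorithm 1 for at most $T$ steps with $v_k^2\le q_k\le1$. Suppose there are predictable convex $1$-Lipschitz functions $\phi_k:\mathbb R^d\to\mathbb R$ such that*
$$
\mathbb E_k\big|\mathbb E_k[v_k\mid Z_k]-\phi_k(Z_k)\big|\le\mathbb E_k[q_k]+1/T.
$$
*Then, with probability at least $1-e^{-L/8}$, for all $n$ and all $\|u\|\le1$,*
$$
\sum_{k\le n}\big(v_k-\Gamma q_k-\phi_k(u)\big)\le\Gamma d .
$$

**Lemma 2 (one block).** *Every agent satisfies (a)–(c), and the trackers satisfy (d).*

- *(a) Lemma 1 applies with $\phi=\eta g+\rho\operatorname{dist}$. Moreover, $|m|\le1/2$ and $m^2\le\Gamma q$.*
- *(b) $\frac\pi\eta\mathbb E_k[v-3\Gamma q]\ge G-N$.*
- *(c) Compared with playing $\bar x$ throughout, the agent's three modes add at most $G/8-4N+4E$ to the conditional expected loss of the block.*
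- *(d) $\sum_{\mathrm{trackers}}G\ge-1/T$.*

**Lemma 3 (concentration).** *Let $(Y_k)$ be adapted, with $|Y_k|\le1$. With probability at least $1-e^{-L}$, for all $n$,*
$$\textstyle\sum_{k\le n}Y_k\ge\sum_{k\le n}\mathbb E_k[Y_k-Y_k^2]-L.$$
*If $Y_k\ge0$, then with probability at least $1-e^{-L}$, for all $n$,*
$$\textstyle\sum_{k\le n}\mathbb E_kY_k\le2\sum_{k\le n}Y_k+2L.$$

At a cost of $2S+2$, we discard the leftover rounds and make the comparator constant within blocks. We apply Lemmas 1 and 3 for every possible starting block, level, rate and epoch. This gives polynomially many applications in $T$, so all of them succeed with probability at least $1-1/T$. The complementary event contributes at most one to the expected regret. From now on we work on the successful event.

For a set $I$ of blocks, let
$$
\mathcal R_I=\sum_{k\in I}\big(\bar F_k(\bar x_k)-\bar F_k(u_k)\big)
$$
be the regret of the centers. Superscripts $\mathrm t$ and $\mathrm s$ denote sums over trackers and scouts, and a subscript $I$ denotes a sum over blocks. Without a subscript, the sum runs over the whole phase.

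Fix a phase and put $\kappa=\ell^2/\gamma$. The parameter choices give
$$
L\kappa+1\le A/(2\gamma),\qquad A/\gamma\le\beta .
$$

**Step 1: inequalities on an interval.** For either family of agents, apply Lemma 3 to $Y_k=\sum(\gamma/\rho)\pi m$. The coefficients $(\gamma/\rho)\pi$ sum to at most one, so $Y_k^2\le\sum(\gamma/\rho)\pi\Gamma q$. By Lemma 2(b), every interval $I$ within the phase satisfies
$$
W_I^\bullet\ge G_I^\bullet-N_I^\bullet-L\kappa,\qquad \bullet\in\{\mathrm t,\mathrm s\}. \tag{2}
$$
Together with Lemma 2(d), this gives
$$
-W_I^{\mathrm t}\le N_I^{\mathrm t}+A/(2\gamma). \tag{3}
$$

Now let $I$ be an initial part of a dyadic interval, contained in the phase, on which the comparator is constant. Consider the tracker or the scout started at its left endpoint. Since $\ln(1-m)\ge-m-m^2\ge-(v-\Gamma q)$, Lemma 1 and (1) yield
$$
\sum_{k\in I}\ln(1-m_k)\ge\eta\mathcal R_I-\Gamma d. \tag{4}
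$$

The log-weight of tracker $i$ increases in each block by at least $\ln(1-m_i)+\sum_j\pi_jm_j-2/T$. Its total increase is at most $\ln(KT)$. Combining this with (4), and then with (3), we obtain
$$
\mathcal R_I+W_I^{\mathrm t}\le\frac A{2\gamma},\qquad \mathcal R_I\le\frac A\gamma+N_I^{\mathrm t}. \tag{5}
$$

For a scout, let $s_k=(\pi_k(1-m_k)-1/K)_+$ be the weight removed by the cap. Telescoping the weights and their logarithms gives
$$
\sum_k\pi_km_k\le\frac1{KT}-\sum_ks_k,\qquad \sum_k\ln(1-m_k)\le\ln T+K\sum_ks_k .
$$
Thus every scout contributes at most $\kappa/(KT)$ to $W^{\mathrm s}$. When (4) applies, it contributes at most
$$
\frac{\kappa}{KT}-\frac1K\Big(\mathcal R_I-\frac A\rho\Big)_+ . \tag{6}
$$
There are at most $KT$ scouts, so $W^{\mathrm s}\le\kappa$.

**Step 2: the regret of a phase.** Let $\mathrm{Reg}$ be the sum of the conditional expected block regrets in the phase. The rest mode has probability between $1/2$ and $1$. Hence the conditional mean of a counter increment lies between $\sum_{\text{agents}}E$ and twice that amount.

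The counter never exceeds $\beta+1$, so Lemma 3 gives $E^{\mathrm t}+E^{\mathrm s}\le C\beta$. By Lemma 2(c) and (2),
$$
\mathrm{Reg}\le3\mathcal R+\tfrac18(W^{\mathrm t}+W^{\mathrm s})-3N^{\mathrm t}+C\beta. \tag{7}
$$

Partition the blocks from the start of the phase to the end of the game into at most $J=2K(S+1)$ dyadic intervals on which the comparator is constant. Call them *pieces*. The end of the phase cuts at most one piece. Define
$$
\gamma^*=\min\Big\{\gamma_0,\sqrt{JA/\widehat B}\Big\},\qquad \beta^*=JA/\gamma^*\ge\gamma^*\widehat B .
$$

*Case 1: $\gamma<\gamma^*$.* Each of $W^{\mathrm t}$ and $W^{\mathrm s}$ changes by at most $\kappa$ per block. The stopping rule therefore gives $\max\{W^{\mathrm t},-W^{\mathrm s}\}\le2L\beta$.

Imagine that the trackers of this phase continue until the end of the game. For a fixed starting block and rate, their trajectory depends only on nature, their own coins, and the uniform numbers that select the modes. It is therefore independent of all the $\Upsilon_I$.

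Using this trajectory, define for each piece
$$
h_I=\min\{(\mathcal R_I-A/\gamma^*)_+,\ A/\gamma\},\qquad \chi_I=\mathbf 1\{\Upsilon_I\le\gamma/\gamma^*\}.
$$
Conditionally on the trajectory and on nature, apply Lemma 3 to $\chi_Ih_I\gamma/A$, with the pieces in time order. The conclusion holds for all prefixes, and in particular for the pieces completed during the phase.

A completed piece with $\chi_I=1$ has a scout of rate at least $\gamma^*$. Summing over completed pieces and using (6), we obtain
$$
\frac\gamma{\gamma^*}\sum_Ih_I\le2\sum_I\chi_Ih_I+\frac{2LA}\gamma\le2K(\kappa-W^{\mathrm s})+2L\beta\le CL^2\beta .
$$
Hence $\sum_Ih_I\le CL^2\beta^*$.

By (5), a completed piece has $\mathcal R_I\le h_I+A/\gamma^*+N_I^{\mathrm t}$, and the cut piece contributes at most $A/\gamma+N_I^{\mathrm t}$. Therefore $\mathcal R\le CL^2\beta^*+N^{\mathrm t}$, and (7) gives
$$
\mathrm{Reg}\le CL^2\beta^*. \tag{8}
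$$

*Case 2: $\gamma\ge\gamma^*$.* Summing the first inequality of (5) over the pieces gives $\mathcal R\le\beta^*-W^{\mathrm t}$. Substitute this into (7). Using (3) when $W^{\mathrm t}<0$, and using $W^{\mathrm s}\le\kappa$, we get
$$
\mathrm{Reg}\le3\beta^*+C_1\beta-\tfrac18\max\{W^{\mathrm t},-W^{\mathrm s},0\} \tag{9}
$$
for a universal constant $C_1$.

**Step 3: summing the phases.** Epoch $e$ has $\beta\ge2^e$, and the counter is at most $T$. So every epoch that is reached has $2^e\le2T$. There are at most $L$ epochs, each with at most $L$ phases.

Within an epoch, the first phase of Case 2 has $\gamma\le2\gamma^*$, and hence $\beta\le2\beta^*$. If a phase ends in profit, the last term of (9) is at most $-L\beta/8\le-2C_1\beta$. This cancels the term $C_1(2\beta)$ of the next phase. By (8) and (9), the epoch costs at most $CL^3\beta^*$.

Summing over epochs, the total is at most
$$
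CL^4JA/\gamma_0+CL^3\sqrt{JA\widehat B_{\rm last}}, \tag{10}
$$
where $\widehat B_{\rm last}$ is the last guess.

It remains to bound this guess. Let $c_k$ be the counter increment in block $k$, and let $\gamma_k$ be the current value of $\gamma$. The rule that ends an epoch implies, on every outcome,
$$
\widehat B_{\rm last}\le A/\gamma_0^2+4\sum_kc_k/\gamma_k .
$$

Let $b_k=\mathbb E_k\sum_{t\in\text{block }k}(\sigma_t+\Sigma_t)$, which depends only on nature. The points $\bar x$ and $z$ are conditionally independent of the losses of the block. Hence $\mathbb E_k\omega(\bar x)\le b_k$ and $\mathbb E_k\omega(z)\le b_k$.

For a tracker, $\rho/\gamma_k=1$. For a scout on $I$, we have $\rho/\gamma_k\le\min\{1/\Upsilon_I,2T\}$. This bound is independent of nature and has mean at most $L$. Each block lies in $K$ dyadic intervals, so
$$
\mathbb E\sum_kc_k/\gamma_k\le CL^2\ell B_T .
$$

Take expectations in (10) and apply Jensen's inequality. Substituting $J\le L(S+1)$, $A=4d^3L^{15}$, $\ell=\sqrt dL^4$ and $1/\gamma_0=2dL^9$ proves the theorem. ∎

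#### 3.5.2 Proof of Theorem 2

Let $n=\lfloor\sqrt{\sigma T/(25S)}\rfloor\ge1$ and $w=\lceil24n/\sigma\rceil$. Then $Swn\le T$. Form $S$ consecutive periods, each consisting of $w$ windows of $n$ rounds. Any remaining rounds repeat the last distribution.

Write $x=(a,b)/2$. In odd periods use
$$
f_t(x)=\tfrac1{16}\big[s_ta+(\sigma\xi_t-2)(a+b)\big],
$$
where the $\xi_t$ are independent and uniform on $[-1,1]$. In even periods exchange $a$ and $b$. In each period, $s_t$ starts at $+1$ and changes to $-1$ at the beginning of an independent, uniformly chosen window.

The mean changes at most $2S$ times, so the assumptions and the stated budgets hold. The minimizer of $F_t$ switches exactly once per period, and we take it as the comparator. Every round then has nonnegative expected regret.

By symmetry, consider an odd period, and condition on the history before it. Put $c(x)=a+2(1-a-b)\in[0,2]$. Playing $x$ has regret $c(x)/16$ before the change and at least $(1-c(x))/16$ after it.

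The total variation distance between the two observation laws at $x\neq0$ is
$$
\min\Big\{1,\frac a{\sigma(a+b)}\Big\}\le\frac{2c(x)}\sigma .
$$
The inequality is immediate if $a+b\ge1/2$, and otherwise $c(x)\ge1$. At $x=0$ the two laws coincide.

Consider a *null run*, in which the sign does not change during this period. Call a round *counted* if the earlier rounds of the period have total $c$-value less than $n$. Let $c_j$ be the total $c$-value of the counted rounds in window $j$. Then $\sum_jc_j\le n+2\le3n$.

Couple the null run maximally, round by round, with the run that changes at window $j$. They separate in a counted round of that window with probability at most $2\mathbb Ec_j/\sigma$. Also,
$$
\Pr(c_j>n/2)\le2\mathbb Ec_j/n\le2\mathbb Ec_j/\sigma .
$$
Averaged over $j$, one of these two events occurs with probability at most $12n/(w\sigma)\le1/2$.

Suppose neither occurs. If the total $c$-value before window $j$ is at least $n/2$, the regret is already at least $n/32$. Otherwise every round of the window is counted, and the runs agree throughout it. The window then contributes at least $(n-c_j)/16\ge n/32$.

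Each period therefore has expected regret at least $n/64$. Since $n\ge\frac1{10}\sqrt{\sigma T/S}$, some deterministic choice of the windows gives the claim. ∎

## 4 Extensions: Dynamic Regret and Path Length

Algorithm 3 does not take $S$ as input, so we may approximate the comparator in the analysis alone.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 3 has the following guarantees.*

*(a) For every comparator sequence of path length $P_T$,*
$$
\mathbb E[\mathbf{Reg}_T]=\widetilde O\big(d^{7/4}\sqrt{B_T}+d^{7/6}(TB_TP_T)^{1/3}+d^2\sqrt{TP_T}+d^4\big).
$$

*(b) Suppose that $\mathcal X$ is a simplex and each $F_t$ is affine. Let $P_T^\triangle$ be the path length of the comparator's barycentric coordinates in total variation distance. Then*
$$
\mathbb E[\mathbf{Reg}_T]=\widetilde O\Big(d^{7/4}\sqrt{(1+P_T^\triangle)B_T}+d^4(1+P_T^\triangle)\Big).
$$

*Proof.* For (a), assume $P_T>0$. Hold a comparator fixed until $u_t$ is more than $w$ away from it, and then move it to $u_t$. This sequence has at most $P_T/w$ switches and adds at most $Tw$ to the loss. Apply Theorem 1 with
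$$
w=\max\big\{(d^{7/2}P_TB_T/T^2)^{1/3},\ d^2\sqrt{P_T/T}\big\}.
$$

For (b), view the barycentric coordinates as distributions on the vertices, and couple consecutive distributions maximally. This gives a random vertex sequence with mean $u_t$ and with $P_T^\triangle$ switches in expectation. Its expected loss equals that of $(u_t)$. Apply Theorem 1 to each realization and use Jensen's inequality. ∎

**Remark 3.** Part (b) has the form of the dynamic regret bound of Chen et al. (2023), with $B_T$ in place of $V_T^\nabla$. Theorem 2 shows that this replacement is necessary, since its comparator has $P_T^\triangle=S$. We do not claim that part (a) is tight.

## 5 Implications

We assume Assumptions 1–3 and suppress polynomial factors in $d$.

### 5.1 Fully Adversarial Data

For a fixed sequence of convex losses, $B_T=\sum_t\|f_t-f_{t-1}\|_\infty$. Theorem 1 gives $\widetilde O(\sqrt{(S+1)T})$ in the worst case and improves on it when the losses change slowly.

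The dependence on $B_T$ is also tight in this setting. Every realization in the proof of Theorem 2 has variation at most $\sigma T+2S$, so the noise can be fixed by averaging.

### 5.2 Piecewise Stationary and Corrupted Data

Suppose that the distribution changes $S$ times and $\sigma_t\le\sigma$. Add fixed corruptions whose sup norms sum to $C_T$. Then $B_T\le\sigma T+S+2C_T$, and the regret against any comparator with $S$ switches is
$$
\widetilde O\big(\sqrt{(S+1)(\sigma T+C_T)}+S+1\big).
$$
None of $S$, $\sigma$ and $C_T$ needs to be known. By Theorem 2, the dependence $\sqrt\sigma$ cannot be improved.

### 5.3 Online Learning with Limited Resources

Suppose that $f_t$ is the average of $n_t$ independent samples. Then $\sigma_t\le n_t^{-1/2}$, and the regret is
$$
\widetilde O\Big(\sqrt{(S+1)\textstyle\sum_t(n_t^{-1/2}+\Sigma_t)}+S+1\Big).
$$
With a constant batch size $n$, the noise term scales as $n^{-1/4}$. With gradient feedback it scales as $n^{-1/2}$.

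## 6 Conclusion and Future Work

Against a switching comparator, the effective horizon of the bandit SEA model is $\sum_t(\sigma_t+\Sigma_t)$. A single polynomial-time algorithm attains the resulting rate without knowing the environment or the number of switches.

Three questions remain open here: the optimal power of $d$, the rate against a nature that reacts to the learner, and the exact dependence on path length for general convex losses.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
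- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. arXiv, 2023.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
- C.-K. Chiang, C.-J. Lee, C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
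- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv, 2025.
- H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. COLT, 2022.
- S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. NeurIPS, 2022.
- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NIPS, 2016.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
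- Y.-F. Xie, S. Wang, P. Zhao, Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variation. arXiv:2602.04761, 2026.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026a.
- M. Zhang. Preprint on switching regret for multi-armed bandits with an oblivious adversary, 2026b. Cited from memory; bibliographic details not verified.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## Appendix A Omitted Proofs for Section 3

### A.1 Proof of Lemma 2

All expectations are conditional on the start of the block. The parameters satisfy
$$
\eta/r\le\ell^{-2},\qquad r\theta\ge\pi/44,\qquad (r+\tfrac92\rho)\theta=\pi/8 .
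$$
Reset rule (iii) ensures $\|\mu\|\le L/2$ and $M\succeq M_1/2$. A Gaussian tail bound therefore gives $\mathbb E[\operatorname{dist}(Z)-D]\le1/T$.

Let $\Delta_j=f^j(z)-f^j(\bar x)$, let $\bar\Delta$ be the average of the three $\Delta_j$, and let $o=\omega(z)+\omega(\bar x)$. Then
$$
|\Delta_j|\le\theta,\qquad|\Delta_j-\bar\Delta|\le o,\qquad\mathbb E[\bar\Delta\mid Z]=\theta g(X).
$$

**Part (a).** In a test, $a=\operatorname{clip}(\alpha+\nu)$, where
$$
\alpha=\frac{\eta\Delta_j}{r\theta},\qquad \nu=\frac{\eta\big(f^j(\bar x)-f^{j'}(\bar x)\big)}{r\theta},\qquad|\alpha|\le\frac\eta r\le\ell^{-2}.
$$
Exchanging $j$ and $j'$ shows that $\operatorname{clip}(\nu)$ has mean zero given $Z$ and the losses.

The difference $a-\operatorname{clip}(\nu)-\alpha$ has absolute value at most $\ell^{-2}$, and it vanishes unless $|\nu|>\ell^{-1}-\ell^{-2}$. In the latter case $|a|\ge1/(2\ell)$. So its absolute value is always at most $4a^2$. Including the probability $r$ of a test, we obtain
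$$
\big|\mathbb E[a\mid Z]-\eta g(X)\big|\le4\,\mathbb E[a^2\mid Z]. \tag{11}
$$

Since $|g(X)-g(Z)|\le\operatorname{dist}(Z)$ and $\eta+\rho\le1$,
$$
\big|\mathbb E[v\mid Z]-\phi(Z)\big|\le\mathbb E[q\mid Z]+\operatorname{dist}(Z)-D .
$$
This gives the bias condition of Lemma 1. The function $\phi$ is predictable, convex and $1$-Lipschitz.

Because $\rho\le\gamma_0$, we also have $v^2\le2a^2+2\rho^2LD\le q\le5/\ell^2$. Thus $\Gamma q\le5/L$ and $|m|\le1/2$. Finally, $m^2\le2q+8\Gamma^2q^2\le\Gamma q$.

**Part (b).** By (11),
$$
\mathbb E[v-3\Gamma q]\ge\eta\,\mathbb Eg(X)+(\rho-3\Gamma\eta)\mathbb ED-(12\Gamma+4)\mathbb Ea^2 .
$$
The claim follows because $\rho-3\Gamma\eta=(L-3)\Gamma\eta\ge\eta$.

**Part (c).** A test adds $\bar\Delta$ to the loss on average, and an audit adds $3\bar\Delta$.

In a duel, the observed difference $y=f^1(z)-f^2(\bar x)$ is within $o$ of every $\Delta_j$. A duel therefore adds
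$$
\Delta_1+\Delta_3\mathbf 1\{y<0\}\le\bar\Delta+\min\{\bar\Delta,0\}+3o=\tfrac32\bar\Delta-\tfrac12|\bar\Delta|+3o .
$$
Weight the three modes by their probabilities and use $(r+\frac92\rho)\theta=\pi/8$. The total addition is at most
$$
G/8-\tfrac\rho2\mathbb E|\bar\Delta|+3E. \tag{12}
$$

Next we bound $N$. We have $|\nu|\le44\eta/\pi$ and $\rho/\ell=\ell\eta$. Hence
$$
r\min\{|\nu|,1/\ell\}\le\tfrac{44}8\eta+\ell\eta\le2\ell\eta .
$$
In a test, it follows that $ra^2\le2\eta|\alpha|+4\ell\eta|\nu|$. Using $r\theta\ge\pi/44$, we get
$$
\pi\,\mathbb Ea^2\le88\eta^2\,\mathbb E\big[|\bar\Delta|+o+2\ell\omega(\bar x)\big].
$$
Since $\Gamma\eta=\rho/L$, this gives $4N\le\frac\rho2\mathbb E|\bar\Delta|+E$. Combining with (12) proves (c).

**Part (d).** Let $\mathbf w$ be a subgradient of the extended $\bar F_k$ at $\bar x$, so that $\|\mathbf w\|\le1$. Every tracker has $g(X)\ge\langle\mathbf w,X-\bar x\rangle$.

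The point $\bar X=\sum\pi\,\mathbb EX$ lies in $\mathcal X$. Since projection is nonexpansive,
$$
\|\bar X-\bar x\|\le\Big\|\bar X-\sum\pi\mu\Big\|\le\sum\pi\,\mathbb E\operatorname{dist}(Z)\le\sum\pi\,\mathbb ED+1/T .
$$
Hence $\sum\pi\,\mathbb Eg(X)\ge-\sum\pi\,\mathbb ED-1/T$. ∎

### A.2 Proof of Lemma 1

Write $Z_k=\mu_k+M_k^{-1/2}\xi_k$ with $\xi_k$ standard normal. Let $\bar\phi_k(y)=\mathbb E_k\phi_k(y+M_k^{-1/2}\xi_k)$, and let $\mathbf g_k$ and $H_k\succeq0$ be its gradient and Hessian at $\mu_k$.

By Gaussian integration by parts, $\widehat{\mathbf g}_k$ and $\widehat H_k$ would be unbiased for these if $v_k$ were $\phi_k(Z_k)$. It also gives $w^\top H_kw\le\|w\|\|w\|_{M_k}$ for every $w$. Since $M_k\succeq I$,
$$
H_k\preceq M_k,\qquad\|H_k\|\le\|M_k\|^{1/2}. \tag{13}
$$

Call the steps between two resets a *run*, and number the steps of a run from one. Its charges sum to at most $d+1$. Define
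$$
\Lambda_n(u)=L\sum_{k\le n}\langle\mathbf g_k,u-\mu_k\rangle,\qquad Q_n(u)=\frac12\|u\|_{M_1}^2+\frac1{2R}\sum_{k\le n}\|u-\mu_k\|_{H_k}^2 .
$$
Let $\widehat\Lambda_n$ and $\widehat Q_n$ be the versions with estimated gradients and Hessians. The symbols $\mu_{n+1}$ and $M_{n+1}$ refer to the values before any reset.

Put $\bar M_{n+1}=\nabla^2Q_n$ and $\mathcal K_n=\{u:Q_n(u)\le36R^2\}$. Because $\sqrt{2Q_n}$ is the Euclidean norm of an affine map,
$$
\big|\sqrt{2Q_n(u)}-\sqrt{2Q_n(u')}\big|\le\|u-u'\|_{\bar M_{n+1}}\le\sqrt{2Q_n(u)}+\sqrt{2Q_n(u')}. \tag{14}
$$

**Step 1: concentration.** Except with probability $Te^{-L/5}$, every step has $\|\xi_k\|^2\le dL$. By Lemma 3, except with probability $Te^{-L}$, every run has $\sum_k\mathbb E_kq_k\le CdL$.

Let $\zeta_k$ be a function of $\xi_k$ and the past with $\mathbb E_ke^{|\zeta_k|}\le2$. Use $e^x\le1+x+x^2e^{|x|}$ and split according to whether $|\zeta_k|\le L$. Since $v_k^2\le q_k\le1$, this gives
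$$
\mathbb E_ke^{\pm v_k\zeta_k/L}\le\exp\big(\pm\mathbb E_k[v_k\zeta_k]/L+3\mathbb E_kq_k+1/T\big).
$$

The bias condition implies $\mathbb E_k|\phi_k(Z_k)|\le3$, and the Gaussian Poincaré inequality bounds the variance of $\phi_k(Z_k)$ by one. The same split, with Cauchy–Schwarz on $\{|\zeta_k|>L\}$, therefore gives
$$
\big|\mathbb E_k[(v_k-\phi_k(Z_k))\zeta_k]\big|\le L(\mathbb E_kq_k+2/T).
$$
By Ville's inequality, except with additional probability $2e^{-dL}$, every prefix of the run satisfies
$$
\Big|\sum_{k\le n}\big(v_k\zeta_k-\mathbb E_k[\phi_k(Z_k)\zeta_k]\big)\Big|\le CdL^2. \tag{15}
$$

Take a net of the ball of radius $L$ with mesh $(R+T)^{-6}$ and at most $e^{dL/2}$ points. For a net point $u$, let $h_k=M_k^{1/2}(u-\mu_k)$. Apply (15) with $\zeta_k$ equal to each of
$$
\frac{\langle h_k,\xi_k\rangle}{CR}\mathbf 1\{\|h_k\|\le16R\},\qquad\frac{\langle h_k,\xi_k\rangle^2-\|h_k\|^2}{CR^2}\mathbf 1\{\|h_k\|\le16R\}.
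$$
Take a union bound over the net and the starting times of runs. Whenever $\|h_k\|\le16R$ for all $k\le n$, we obtain
$$
|\widehat\Lambda_n(u)-\Lambda_n(u)|+|\widehat Q_n(u)-Q_n(u)|\le CRdL^3=CR^2/L. \tag{16}
$$

**Step 2: invariants.** We prove by induction that
$$
\tfrac12\bar M_k\preceq M_k\preceq2\bar M_k,\qquad Q_{k-1}(\mu_k)\le2R^2. \tag{17}
$$
This is clear for $k=1$. Suppose that it holds for $k\le n$ and that step $n$ belongs to the run.

The functions $Q_k$ increase with $k$. By (14), every $u\in\mathcal K_n$ has $\|u-\mu_k\|_{M_k}\le15R$ for all $k\le n$. It also has $\|u\|\le L$.

By (13) and (17), $\|\bar M_{k+1}\|^{1/2}\le\|\bar M_k\|^{1/2}+1$, so $\|\bar M_{n+1}\|\le(R+T)^2$. The four functions in (16) are therefore $(R+T)^4$-Lipschitz on the ball of radius $L$. Passing to the nearest net point extends (16) to all of $\mathcal K_n$.

Rule (ii) did not fire at step $n-1$, so
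$$
Q_n(\mu_n)=Q_{n-1}(\mu_n)\le R^2+CR^2/L .
$$
If $\|w\|_{\bar M_{n+1}}=R$, then (14) shows that $\mu_n\pm w\in\mathcal K_n$. Taking the second difference of $\widehat Q_n-Q_n$ at these points gives
$$
|w^\top(M_{n+1}-\bar M_{n+1})w|\le CR^2/L .
$$
This proves the matrix bounds for $k=n+1$.

In particular $M_{n+1}\succeq M_n/4$, and so
$$
\|\mu_{n+1}-\mu_n\|_{M_{n+1}}=L\|\widehat{\mathbf g}_n\|_{M_{n+1}^{-1}}\le2L|v_n|\sqrt{dL}. \tag{18}
$$
Together with (14), this gives $Q_n(\mu_{n+1})\le2R^2$ and completes the induction. It also follows that $\|\mu_{n+1}\|\le2\sqrt L$, so rule (iii) never fires.

**Step 3: a global bound on the surrogate.** Let $\lambda=6/(RL)$, and define the convex functions
$$
s_k(u)=\frac{\bar\phi_k(\mu_k+\lambda(u-\mu_k))-\bar\phi_k(\mu_k)}\lambda,\qquad\Psi_n(u)=\|u\|_{M_1}^2+L\sum_{k\le n}s_k(u).
$$
Apply Lemma 4(b) of Appendix B to $h\mapsto\phi_k(\mu_k+M_k^{-1/2}h)$. On $\mathcal K_n$ it gives
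$$
\Lambda_n+2Q_n-CR^2/L\le\Psi_n\le\Lambda_n+18Q_n+CR^2/L .
$$

Completing the square in each update gives
$$
\widehat\Lambda_n(u)+\widehat Q_n(u)=\frac12\|u-\mu_{n+1}\|_{M_{n+1}}^2-\frac{L^2}2\sum_{k\le n}\|\widehat{\mathbf g}_k\|_{M_{k+1}^{-1}}^2 .
$$
By (18) and $\sum_kv_k^2\le d+1$, the subtracted term is at most $Cd^2L^3\le R^2/L$. Using (16), every $u\in\mathcal K_n$ therefore satisfies
$$
Q_n(u)-CR^2/L\le\Psi_n(u)-\tfrac12\|u-\mu_{n+1}\|_{M_{n+1}}^2\le17Q_n(u)+CR^2/L. \tag{19}
$$

Hence $\Psi_n(\mu_{n+1})<35R^2$, while $\Psi_n>35R^2$ on the boundary of $\mathcal K_n$. By convexity, the global minimum of $\Psi_n$ lies in $\mathcal K_n$.

By (14) and (17), we have $Q_n(\mu_{n+1})\le2Q_n(u)+2\|u-\mu_{n+1}\|_{M_{n+1}}^2$. Combining this with (19) at the minimizer yields
$$
\Psi_n(u)\ge\tfrac14Q_n(\mu_{n+1})-CR^2/L\qquad\text{for all }u\in\mathbb R^d. \tag{20}
$$

**Step 4: regret.** By (13), (17), and the inequality $x\le2\ln(1+x)$ on $[0,1]$,
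$$
\sum_{k\le n}\operatorname{tr}(M_k^{-1}H_k)\le4R\ln\frac{\det\bar M_{n+1}}{\det\bar M_1}\le RdL .
$$
For $\|u\|\le1$ we have $\|u\|_{M_1}^2\le R^2/L$. Lemma 4(a) and (20) now give
$$
\sum_{k\le n}\big(\mathbb E_k\phi_k(Z_k)-\phi_k(u)\big)\le\frac{CR^2}{L^2}-\frac{Q_n(\mu_{n+1})}{4L}.
$$

The right side is always at most $Cd^2L^6$. If rule (ii) fires, then $Q_n(\mu_{n+1})\ge R^2/2$ by (16), and the right side is negative. At most $1+\sum_kq_k/d$ runs either end by rule (i) or are unfinished. Summing over runs, every prefix of the whole execution satisfies
$$
\sum_k\big(\mathbb E_k\phi_k(Z_k)-\phi_k(u)\big)\le CdL^6\Big(d+\sum_kq_k\Big).
$$

Finally, apply Lemma 3 to $-v_k$ and to $q_k$. With the bias condition, this gives
$$
\sum_kv_k\le\sum_k\mathbb E_k\phi_k(Z_k)+4\sum_kq_k+CL .
$$
The lemma follows because $\Gamma=dL^7$. The failure probabilities sum to at most $e^{-L/8}$. ∎

## Appendix B Technical Lemmas

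**Proof of Lemma 3.** For $|y|\le1$ we have $e^{-y}\le1-y+y^2$, and for $y\in[0,1]$ we have $e^{-y}\le1-y/2$. Hence, in the two respective cases,
$$
\exp\sum_{k\le n}\big(\mathbb E_k[Y_k-Y_k^2]-Y_k\big)\quad\text{and}\quad\exp\sum_{k\le n}\big(\tfrac12\mathbb E_kY_k-Y_k\big)
$$
are supermartingales. Apply Ville's inequality. ∎

The next lemma is a version of the Gaussian surrogate estimates of Lattimore and György (2023).

**Lemma 4.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $\bar\psi(h)=\mathbb E\psi(h+\xi)$ with $\xi$ standard normal. Put $\mathbf g=\nabla\bar\psi(0)$, $H=\nabla^2\bar\psi(0)$, $\lambda=6/(RL)$ and $s(h)=(\bar\psi(\lambda h)-\bar\psi(0))/\lambda$.*

*(a) For every $h$,*
$$
\bar\psi(0)-\psi(h)\le-s(h)+C\operatorname{tr}H+Cde^{-L}.
$$

*(b) If $\|h\|\le15R$, then*
$$
\frac{\|h\|_H^2}R-CRe^{-L}\le L\big(s(h)-\langle\mathbf g,h\rangle\big)\le\frac{9\|h\|_H^2}R+CRe^{-L}.
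$$

*Proof.* We first show that, for all $y$ and $h$,
$$
\nabla^2\bar\psi(y+h)\preceq e^{1+L\|h\|^2/2}\big(\nabla^2\bar\psi(y)+e^{-L}I\big). \tag{21}
$$
Fix a unit vector $w$ and let $\varphi(h)=w^\top\nabla^2\bar\psi(y+h)w$. Gaussian integration by parts gives $0\le\varphi\le1$.

By convexity of $\psi$, the function $\varphi$ is the Gaussian convolution of a nonnegative measure. Therefore $\varphi(h)e^{\|h\|^2/2}$ is log-convex. Interpolating between $0$ and $Lh$ gives
$$
\varphi(h)\le\varphi(0)^{1-1/L}e^{L\|h\|^2/2}.
$$
Now (21) follows from $x^{1-1/L}\le e(x+e^{-L})$, which holds for all $x\ge0$.

For (a), convexity gives
$$
\bar\psi(\lambda h)\le\lambda\psi(h)+(1-\lambda)\mathbb E\psi\big(\xi/(1-\lambda)\big).
$$
The last expectation equals $\mathbb E\bar\psi(\sqrt\vartheta\,\xi)$, where $\vartheta=(1-\lambda)^{-2}-1\le3\lambda$. By Taylor's formula and (21),
$$
\mathbb E\bar\psi(\sqrt\vartheta\,\xi)-\bar\psi(0)\le\frac{e\vartheta}2(1-L\vartheta)^{-d/2-1}\operatorname{tr}(H+e^{-L}I)\le C\lambda\operatorname{tr}(H+e^{-L}I).
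$$
The last step uses $Ld\vartheta\le18/L^4$. Rearranging proves (a).

For (b), apply (21) in both directions. On the segment from $0$ to $\lambda h$, it gives
$$
H/3-e^{-L}I\preceq\nabla^2\bar\psi\preceq3H+3e^{-L}I .
$$
Taylor's formula and $L\lambda=6/R$ complete the proof. ∎
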